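\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}_2^d}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\LD}{\mathcal{L}_{\cD}}
\newcommand{\LS}{\mathcal{L}_{\rS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\kl}{kl}

\title{Exact Asymptotics of Generalization for Large-Margin Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

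\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case generalization gap of halfspaces with margin $\gamma\le 1/2$ to within a factor $1+o(1)$, whenever the fraction of training points violating the margin tends to zero. The gap is governed by the integer $\lfloor(1/\gamma-1)^2\rfloor$, or by $\lfloor 1/\gamma^2\rfloor$ if a bias is allowed. Our upper bound is non-asymptotic and implies the bound of Larsen and Schalburg. For unbiased halfspaces and $\gamma>1/2$, we show that the logarithm in their hard-margin bound disappears.
\end{abstract}

\section{Introduction}
A unit vector $w\in\R^d$ classifies a point $x$ as $\sign(\ip{w,x})$, and its \emph{margin} on a labeled point $(x,y)$ is $y\ip{w,x}$. Support Vector Machines (SVM)~\cite{CV} and related methods look for a $w$ whose margin is large on most of the training data. The theoretical reason for doing so is that such a $w$ generalizes at a rate independent of $d$. This paper identifies that rate together with its leading constant.

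Let $\cD$ be a distribution over $\Ball\times\{-1,1\}$, where $\Ball$ is the Euclidean unit ball, and let $\rS\sim\cD^n$. The error of $w$ and its empirical margin loss are
\[
\LD(w)=\Pr_{(x,y)\sim\cD}[y\ip{w,x}\le 0],\qquad
\LS^\gamma(w)=\Pr_{(x,y)\sim \rS}[y\ip{w,x}\le\gamma].
\]
Bartlett and Shawe-Taylor~\cite{BST} showed that, for a constant failure probability, all $w$ with $\LS^\gamma(w)=0$ have error $O(\ln^2(n)/(\gamma^2n))$. This is the \emph{hard-margin} case. For general $w$, Rademacher complexity gives $\LD(w)\le\LS^\gamma(w)+O(1/\sqrt{\gamma^2n})$~\cite{BM}.

\paragraph{First-Order Bounds.}
Bounds that improve gradually as $\LS^\gamma(w)$ decreases came first from PAC-Bayesian arguments~\cite{LST,McA}. Gr{\o}nlund, Kamma and Larsen~\cite{GKL} sharpened them and gave a lower bound for margins below a small constant. The upper bound matching it is due to Larsen and Schalburg.

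\begin{theorem}[\cite{LS}]\label{thm:LS}
There is a constant $c>0$ such that for every $\cD$, with probability at least $1-\delta$ over $\rS\sim\cD^n$, all unit vectors $w$ and all $n^{-1/2}\le\gamma\le1$ satisfy, with $L=\LS^\gamma(w)$,
\[
\LD(w)\le L+c\left(\sqrt{L\left(\frac{\ln(e/L)}{\gamma^2n}+\frac{\ln(e/\delta)}{n}\right)}+\frac{\ln(e\gamma^2n)}{\gamma^2n}+\frac{\ln(e/\delta)}{n}\right).
\]
\end{theorem}

To our knowledge this remains the best bound that holds for all halfspaces. Later work addresses neighboring questions. Hanneke and Kontorovich~\cite{HK} prove a bound without the logarithm for one particular halfspace, the hard-margin SVM solution. Alon, Hanneke, Moran and Waknine~\cite{AHMW} obtain optimal additive uniform convergence bounds from the fat-shattering dimension. Kontorovich and Larsen~\cite{KL} study first-order bounds for halfspaces without a margin. These results determine rates up to constant factors.

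For classes of finite VC dimension, more precise statements have long been available. In the realizable case, the coefficient of $\ln(n)/n$ is at most the VC dimension itself~\cite{KPW}. Theorem~\ref{thm:LS} shows that the corresponding number for margin $\gamma$ is $O(\gamma^{-2})$, but does not say what it is.

\paragraph{Our Contribution.}
We show that this number is
\[
\kappa(\gamma):=\left\lfloor\left(\frac1\gamma-1\right)^2\right\rfloor ,
\]
and that the same number governs the soft-margin case. Note that $\kappa(\gamma)\ge r$ if and only if $\gamma\le1/(1+\sqrt r)$. We measure the generalization gap by the one-sided Poisson divergence
\[
H(a,b):=b-a-a\ln(b/a)\quad\text{for }0\le a<b,\qquad H(a,b):=0\quad\text{for }a\ge b.
\]
Thus $H(0,b)=b$, and $H(a,b)\approx(b-a)^2/(2b)$ when $a$ is slightly below $b$. For a single fixed $w$, the Chernoff bound gives $nH(\LS^\gamma(w),\LD(w))\le\ln(1/\delta)$. Our main theorem gives the cost of making this uniform in $w$.

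\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that for every distribution $\cD$ over $\Ball\times\{-1,1\}$, every $n\ge1$ and every $0<\delta<1$, the following holds with probability at least $1-\delta$ over $\rS\sim\cD^n$. For all $w\in\Ball$ with $\LD(w)>0$, all $0<\gamma\le1$ and all $0<\eps\le1/2$,
\[
nH\big(\LS^\gamma(w),\LD(w)\big)\le
\kappa\big((1-\eps)\gamma\big)\ln\frac1{\LD(w)}+\ln\frac1\delta
+\frac c{\gamma^2}\ln\left(\frac{\ln(e/\LD(w))+\gamma^2\ln(1/\delta)}{\eps}\right).
\]
\end{theorem}

For each $\gamma$ we have $\kappa((1-\eps)\gamma)=\kappa(\gamma)$ once $\eps$ is small enough. The unspecified constant $c$ multiplies a term that is only doubly logarithmic in $1/\LD(w)$ and $1/\delta$. We prove a lower bound that matches up to a term of the same order.

\begin{theorem}\label{thm:lower}
There is a constant $c>e$ with the following property. Let $0<\gamma\le1/2$, $n\ge1$ and $0\le\tau<p\le1/c$ satisfy
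\[
nH(\tau,p)\le\kappa(\gamma)\left(\ln\frac1p-c\ln\ln\frac1p\right).
\]
Then in every dimension $d\ge\kappa(\gamma)/p+2$ there is a distribution $\cD$ such that, with probability at least $3/4$ over $\rS\sim\cD^n$, some unit vector $w$ has $\LS^\gamma(w)\le\tau$ and $\LD(w)=p$.
\end{theorem}

Solving Theorem~\ref{thm:main} for $\LD(w)$ gives a bound that can be compared directly with Theorem~\ref{thm:LS}.

\begin{corollary}\label{cor:explicit}
There is a constant $c>0$ such that for every $\cD$, with probability at least $1-\delta$, all $w\in\Ball$ and $n^{-1/2}\le\gamma\le1$ satisfy, with $L=\LS^\gamma(w)$ and $\ell=\min\{\ln(1/L),\ln(\gamma^2n)\}$,
\[
\LD(w)\le L+\sqrt{\frac{2L\Lambda}{n}}+\frac\Lambda n,\qquad
\Lambda=\Big(\frac1\gamma-1\Big)^2\ell+\ln\frac1\delta+\frac c{\gamma^2}\ln\Big(2+\ell+\gamma^2\ln\frac1\delta\Big).
\]
\end{corollary}

Since $\Lambda=O(\gamma^{-2}(1+\ell)+\ln(1/\delta))$, this implies Theorem~\ref{thm:LS} for all values of the parameters. Our proof does not use Theorem~\ref{thm:LS}.

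To state the exact asymptotics, let $\cE(n,\gamma,\tau)$ be the worst-case error at margin loss $\tau$. Formally, it is the supremum of all $p$ for which there are $d$ and $\cD$ such that, with probability at least $1/2$, some unit vector $w$ has $\LS^\gamma(w)\le\tau$ and $\LD(w)\ge p$.

\begin{corollary}\label{cor:exact}
Let $\gamma^2n\to\infty$ and $\tau\to0$, where $\gamma\le1/2$ is either fixed or tends to $0$. Let $p^*\in(\tau,1)$ solve $nH(\tau,p^*)=\kappa(\gamma)\ln(1/p^*)$. Then $\cE(n,\gamma,\tau)-\tau=(1+o(1))(p^*-\tau)$. In particular,
\begin{align*}
\cE(n,\gamma,0)&=(1+o(1))\,\frac{\kappa(\gamma)\ln(\gamma^2n)}{n},\\
\cE(n,\gamma,\tau)&=\tau+(1+o(1))\sqrt{\frac{2\kappa(\gamma)\,\tau\ln(1/\tau)}{n}}
\qquad\text{if }\ \frac{\gamma^2n\tau}{\ln(1/\tau)}\to\infty.
\end{align*}
In contrast, $\cE(n,\gamma,0)=O(1/n)$ for every fixed $\gamma>1/2$.
\end{corollary}

The logarithm in the hard-margin bound is therefore necessary exactly when $\gamma\le1/2$. In Section~\ref{sec:bias} we prove that for halfspaces with a bias, the right coefficient is $\lfloor\gamma^{-2}\rfloor$.

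The condition $\tau\to0$ describes the regime in which first-order bounds improve on the Rademacher bound. For constant $\tau$, our result is tight only up to a constant factor, like the earlier ones, and we leave that constant open.

Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:main} derives Theorem~\ref{thm:main} from three lemmas, which are proved in Sections~\ref{sec:count}--\ref{sec:local}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower} and the corollaries in Appendix~\ref{sec:aux}.

\section{Proof Overview}\label{sec:overview}
Write $z=yx$, so that the margin of $w$ is $\ip{w,z}$, and consider hypotheses with error about $p$.

\subsection{Previous Proof}
Larsen and Schalburg~\cite{LS} project $w$ to $O(\gamma^{-2}\ln(e/p))$ random dimensions and round it to a grid. They apply a union bound to the grid. They then show that the effect of the rounding is a function of the margin with a very small Lipschitz constant, which lets them control it by Rademacher complexity.

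\paragraph{Barriers.}
The projection and the grid each lose a constant factor in the exponent, and neither reveals why the answer should be an integer. Shattering dimensions do not give the answer either. About $4\gamma^{-2}$ points can be shattered with margins at most $0$ on one side and above $\gamma$ on the other, since each margin only has to move by $\gamma/2$ from the midpoint. This is four times too large. A sharp argument must use that a hypothesis with small error has a large margin on almost all points.

\subsection{Our Key Improvements}
We count \emph{patterns}: sets $T$ of data points such that some $w$ has margin at most $0$ on $T$ and more than $\gamma$ on all other points. Our main new estimate says that $N$ points have only about $N^{\kappa(\gamma)}$ small patterns. If there are many more, we can pick $r=\kappa(\gamma)+1$ members of a pattern one after another, each uniformly from a large set of candidates. The $w$ realizing the pattern has average margin about $\gamma$ on each candidate set, but margin at most $0$ on the chosen point. It is thus correlated with $r$ martingale differences, and also with one fixed mean vector. These are orthogonal, and Bessel's inequality yields, up to the slack $\eps$,
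\[
1\ge\frac{\gamma^2}{\alpha}+\frac{r\gamma^2}{1-\alpha}\ge\gamma^2(1+\sqrt r)^2,
\]
where $\alpha$ is the squared norm of the mean vector. This contradicts the definition of $\kappa$.

A hypothesis defines a pattern only if no point has margin in $(0,\gamma]$. To arrange this, we thin the training set at random, so that with some probability all margin violations disappear. We then add fresh misclassified points. Comparing the probability of this event with the number of patterns gives exactly the exponent $nH(\tau,p)$, up to an error $O(\gamma^{-2}\ln(2+\gamma^2np))$.

This error is acceptable when $\gamma^2np$ is polylogarithmic in $1/p$. For larger $n$, we show that a hypothesis with a positive generalization gap has almost no probability mass at margins between $0$ and $(1-\eps)\gamma$. The pattern count then gives a fine cover of such hypotheses of size about $p^{-\kappa(\gamma)}$. We apply the Chernoff bound to the centers of the cover. Fluctuations around the centers are of lower order, so a bound that loses constant factors suffices for them.

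\section{Main Proof}\label{sec:main}
\subsection{Setup}
Let $P$ be the distribution of $z=yx$ and let $P_n$ be its empirical distribution on $\rS$. Put $A_w=\{z:\ip{w,z}\le0\}$, so that $\LD(w)=P(A_w)$. The letter $C$ denotes positive absolute constants that may change from one occurrence to the next. On $(0,1]$, the function $\kappa$ is non-increasing and $\kappa(\gamma)\le\gamma^{-2}$. We need the following elementary facts, proved in Appendix~\ref{sec:aux}.

\begin{claim}\label{clm:H}
The function $H(a,b)$ is continuous, homogeneous of degree one, non-increasing in $a$, and non-decreasing and convex in $b$. For $0\le a<b$,
\begin{equation}\label{eq:H}
\frac{(b-a)^2}{2b}\le H(a,b)\le\frac{(b-a)^2}{2b}\left(1+\frac{b-a}{b}\right).
\end{equation}
Moreover, $H(a,b)\le x$ implies $b\le a+\sqrt{2ax}+x$.
\end{claim}

\paragraph{Smaller Tasks.}
It is enough to treat one margin and one dyadic range of errors at a time.

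\begin{lemma}\label{lem:shell}
There is a constant $b_0\ge2$ such that the following holds. Let $\gamma,p\in(0,1]$, $\eps\in(0,1/2]$ and $t\ge1$, and put $B=b_0(\ln(e/p)+\gamma^2t)/\eps$. With probability at least $1-13e^{-t}$, every $w\in\Ball$ with $p/2<\LD(w)\le p$ satisfies
\[
nH\big(\LS^\gamma(w),\LD(w)\big)\le\kappa\big((1-\eps)^2\gamma\big)\ln(1/p)+t+C\gamma^{-2}\ln B.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For integers $l\ge3$ and $i,j\ge0$, apply Lemma~\ref{lem:shell} with
\[
\eps_l=2^{-l},\qquad\gamma_{l,i}=(1-\eps_l)^i,\qquad p_j=2^{-j},\qquad
t=\ln\frac{13(j+1)^2}{\delta\,\eps_l^2\,\gamma_{l,i}}.
\]
As $\sum_i\gamma_{l,i}=1/\eps_l$, the failure probabilities sum to at most $\delta(\pi^2/6)\sum_l\eps_l\le\delta$.

Given $w,\gamma,\eps$, choose $l$ with $\eps/8<\eps_l\le\eps/4$, then $i$ with $(1-\eps_l)\gamma\le\gamma_{l,i}\le\gamma$, and $j$ with $p_j/2<\LD(w)\le p_j$. Then
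\[
\LS^{\gamma_{l,i}}(w)\le\LS^\gamma(w),\qquad(1-\eps_l)^2\gamma_{l,i}\ge(1-\eps)\gamma,\qquad\ln(1/p_j)\le\ln(1/\LD(w)).
\]
Let $X=(\ln(e/\LD(w))+\gamma^2\ln(1/\delta))/\eps\ge2$. We have $j+1\le X$, $1/\eps_l\le8X$ and $\ln(1/\gamma_{l,i})\le\ln(2/\gamma)\le\gamma^{-2}$. Hence $t\le\ln(1/\delta)+C\gamma^{-2}\ln X$, and the corresponding $B$ is at most $CX^2$. The theorem follows from the monotonicity of $H$ and $\kappa$.
\end{proof}

\subsection{Patterns, Tails and Local Deviations}
Given $z_1,\dots,z_N\in\Ball$, not necessarily distinct, call $T\subseteq\{1,\dots,N\}$ a \emph{$\gamma$-pattern} if there is a $w_T\in\Ball$ with
\[
\ip{w_T,z_i}\le0\ \text{ for }i\in T,\qquad\ip{w_T,z_i}>\gamma\ \text{ for }i\notin T.
\]
For real $N$ and $k$, let $\Pi_\gamma(N,k)$ be the largest number of $\gamma$-patterns of size at most $k$ that a sequence of at most $N$ points can have. Section~\ref{sec:count} proves the following.

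\begin{lemma}\label{lem:count}
For $\gamma\in(0,1]$, $\eps\in(0,1/2]$ and $0<k\le N$,
\[
\ln\Pi_\gamma(N,k)\le\kappa\big((1-\eps)\gamma\big)\ln\frac Nk+\frac C{\gamma^2}\ln\frac{2+\gamma^2k}{\eps}.
\]
\end{lemma}

Section~\ref{sec:ghost} turns this count into a tail bound.

\begin{lemma}\label{lem:tail}
For $\gamma\in(0,1]$, $\eps\in(0,1/2]$ and $0\le\tau<p\le1$,
\[
\Pr\big[\exists w\in\Ball:\ \LS^\gamma(w)\le\tau,\ \LD(w)\ge p\big]\le
p^{-\kappa((1-\eps)\gamma)}\left(\frac{2+\gamma^2np}{\eps}\right)^{C/\gamma^2}e^{-nH(\tau,p)}.
\]
\end{lemma}

The third lemma, proved in Section~\ref{sec:local}, loses constant factors. It holds in both directions and allows each point to carry its own offset.

\begin{lemma}\label{lem:local}
Let $Q$ be a distribution of pairs $(z,o)\in\Ball\times\R$, let $Q_n$ be the empirical distribution of $n$ independent samples, and let $m_w=\ip{w,z}+o$. Fix $\rho,v\in(0,1]$ and $t\ge1$, and put $V=\rho^{-2}\ln(e/v)+t$. With probability at least $1-4e^{-t}$, every $w\in\Ball$ with $\min\{Q(m_w<\rho),Q_n(m_w<\rho)\}\le v$ satisfies
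\[
\max\big\{Q(m_w\le-\rho)-Q_n(m_w<\rho),\ Q_n(m_w\le-\rho)-Q(m_w<\rho)\big\}\le C\left(\sqrt{\frac{vV}{n}}+\frac Vn\right).
\]
\end{lemma}

\subsection{Combining the Bounds}\label{sec:combine}
We now prove Lemma~\ref{lem:shell}. Write $\gamma_1=(1-\eps)\gamma$ and $\kappa_2=\kappa((1-\eps)^2\gamma)\le16\gamma^{-2}$. Each of $1/\eps$, $\ln(e/p)$ and $\gamma^2t$ is at most $B$. The constants $C$ in this subsection do not depend on $b_0$, so we may assume that $B$ is large compared to them.

\paragraph{Small Samples.}
Suppose $\gamma^2np\le B^{12}$. Let $K=\kappa_2\ln(2/p)+t+C_1\gamma^{-2}\ln B$ for a large constant $C_1$. For each multiple $\tau$ of $1/n$ in $[0,p)$, let $p_\tau$ be the least number in $[p/2,p]$ with $nH(\tau,p_\tau)\ge K$, if there is one. If $p/2<\LD(w)\le p$ and $nH(\LS^\gamma(w),\LD(w))\ge K$, then $\LD(w)\ge p_\tau$ for $\tau=\LS^\gamma(w)$. There are at most $1+np\le(1+\gamma^2np)^{1/\gamma^2}$ values of $\tau$. By Lemma~\ref{lem:tail}, such a $w$ exists with probability at most
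\[
(2/p)^{\kappa_2}B^{C/\gamma^2}e^{-K}\le e^{-t}.
\]
This proves the lemma in this case. From now on, assume $\gamma^2np>B^{12}$. We only need to consider $w$ with $\LS^\gamma(w)<\LD(w)$, since $H$ vanishes otherwise.

\paragraph{Few Intermediate Margins.}
Apply Lemma~\ref{lem:local} with the constant offset $o=-(\gamma+\gamma_1)/2$, with $\rho=\eps\gamma/2$ and with $v=p$. Then $V\le\gamma^{-2}B^2$, so $V/n\le pB^{-10}$. Except with probability $4e^{-t}$, every $w$ with $\LS^\gamma(w)<\LD(w)\le p$ satisfies
\[
P(\ip{w,z}\le\gamma_1)\le\LS^\gamma(w)+CpB^{-5}\le\LD(w)+pB^{-4}.
\]
All such $w$ therefore lie in the following set, which does not depend on $\rS$:
\[
\cW=\big\{w\in\Ball:\ P(A_w)\le p,\ \ P(0<\ip{w,z}\le\gamma_1)\le pB^{-4}\big\}.
\]

\paragraph{A Small Cover.}
We bound packings of $\cW$ by random sampling, as in Dudley's argument~\cite{Dud} and the shallow packing lemma~\cite{DEG}. Let
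\[
N=\lceil B^4/(\gamma^2p)\rceil,\qquad k=\min\{N,4pN\},\qquad M=\big\lfloor4e^{4/\gamma^2}\Pi_{\gamma_1}(N,k)\big\rfloor+1.
\]
Then $B^4\le\gamma^2pN\le2B^4$ and $N/k\le1/p$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:K}
K:=t+\ln M\le\kappa_2\ln(1/p)+t+C\gamma^{-2}\ln B\le C\gamma^{-2}B.
\end{equation}
Suppose that $w_1,\dots,w_M\in\cW$ satisfy $P(A_{w_i}\triangle A_{w_j})>pB^{-2}$ for all $i\ne j$. Draw $N$ independent points from $P$, and let $T_i$ be the set of indices of those in $A_{w_i}$. With probability at least $(1-pB^{-4})^N\ge e^{-4/\gamma^2}$, no point has margin in $(0,\gamma_1]$ under $w_i$. Conditioned on this event, $\E|T_i|\le2pN$, so $|T_i|\le k$ with probability at least $1/2$. Hence $T_i$ is a $\gamma_1$-pattern of size at most $k$ with probability at least $e^{-4/\gamma^2}/2$. Also, $\Pr[T_i=T_j]\le e^{-B^2/\gamma^2}$ for $j\neq i$. Counting the $T_i$ that are such patterns and differ from all other $T_j$, and taking expectations, gives
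\[
\Pi_{\gamma_1}(N,k)\ge M\left(\tfrac12e^{-4/\gamma^2}-Me^{-B^2/\gamma^2}\right)\ge\tfrac14Me^{-4/\gamma^2}.
\]
The last step uses~\eqref{eq:K} and that $B$ is large. This contradicts the choice of $M$. A maximal packing thus gives a fixed family of fewer than $M$ sets $A$, the \emph{centers}, such that every $w\in\cW$ has a center with $P(A_w\triangle A)\le pB^{-2}$.

\paragraph{Deviations Around a Center.}
Put $\sigma=\sqrt{p/(\gamma^2Bn)}$. For each center $A$, apply Lemma~\ref{lem:local} to the images of $P$ under the two maps
\[
z\mapsto\begin{cases}(z,-\gamma_1/2)&z\notin A,\\(z,3)&z\in A,\end{cases}
\qquad\qquad
z\mapsto\begin{cases}(z,3)&z\notin A,\\(-z,\gamma_1/2)&z\in A,\end{cases}
\]
with $\rho=\gamma_1/2$, $v=2pB^{-2}$, and $K$ in place of $t$. By~\eqref{eq:K} we have $V\le C\gamma^{-2}B$. As $\gamma^2np>B^{12}$, the error term of the lemma is at most $C\sigma$. We also use the Chernoff bound
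\begin{equation}\label{eq:chernoff}
P(A)-P_n(A)\le\sqrt{2P(A)K/n},
\end{equation}
which fails with probability at most $e^{-K}$. These statements hold for all centers, except with probability $9Me^{-K}=9e^{-t}$.

Let $w\in\cW$ have center $A$, and let $E_w=\{z:\ip{w,z}<\gamma_1\}$. The event $m_w<\rho$ is $E_w\setminus A$ under the first map and $A\setminus A_w$ under the second. Both have probability at most $v$, so
\[
P_n(E_w\setminus A)\ge P(A_w\setminus A)-C\sigma,\qquad P_n(A\setminus E_w)\le P(A\setminus A_w)+C\sigma.
\]
Consequently,
\[
\LS^\gamma(w)\ge P_n(E_w)=P_n(A)+P_n(E_w\setminus A)-P_n(A\setminus E_w)\ge P(A_w)-\big(P(A)-P_n(A)\big)-C\sigma.
\]
Write $q=\LD(w)>p/2$ and $g=q-\LS^\gamma(w)>0$. Since $P(A)\le q+pB^{-2}$ and $pB^{-2}K/n\le C\sigma^2$, inequality~\eqref{eq:chernoff} gives $g\le\sqrt{2qK/n}+C\sigma$. Using~\eqref{eq:K},
\[
\frac{ng^2}{2q}\le\left(\sqrt K+\frac C{\gamma\sqrt B}\right)^2\le K+C\gamma^{-2}.
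\]
In particular $(g/q)^2\le CB/(\gamma^2np)$, and so $g/q\le C/B$. Now~\eqref{eq:H} and~\eqref{eq:K} yield
\[
nH(q-g,q)\le(K+C\gamma^{-2})(1+C/B)\le K+C\gamma^{-2}.
\]
The total failure probability is at most $13e^{-t}$, and the first bound on $K$ in~\eqref{eq:K} finishes the proof of Lemma~\ref{lem:shell}.\qed

\section{Counting Patterns}\label{sec:count}
This section proves Lemma~\ref{lem:count}. We begin with a bound that ignores the sizes of the patterns. Its proof charges the entropy of each revealed bit to a decrease in the variance of the separator. Hanneke and Kontorovich~\cite{HK} use such a charging argument for minimum-norm separators.

\begin{claim}\label{clm:entropy}
A sequence of at most $N$ points has at most $\exp\big(\gamma^{-2}(\ln(1+\gamma^2N)+3)\big)$ $\gamma$-patterns.
\end{claim}

\begin{proof}
Assume there is a pattern. Let $T$ be a uniformly random one, and reveal for $i=1,2,\dots$ whether $i\in T$. Let $q_i$ be the probability that $i\in T$ given the first $i-1$ answers, and let $x_i=q_i(1-q_i)$. The conditional means of $w_T$ form a martingale. When $0<q_i<1$, its two possible next values have inner products with $z_i$ that differ by more than $\gamma$, so they are at distance more than $\gamma$. Step $i$ thus has conditional variance at least $\gamma^2x_i$, and
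\[
\gamma^2\sum_i\E x_i\le\E\|w_T\|_2^2\le1.
\]
Let $h$ be the binary entropy in nats. For $q\le1/2$ and $x=q(1-q)$,
\[
h(q)\le q\ln(1/q)+q=x\ln(1/q)+q^2\ln(1/q)+q\le x\ln(1/x)+3x,
\]
and by symmetry $h(q)\le x\ln(1/x)+3x$ for all $q$. For any $a>0$ we have $x\ln(a/x)\le a-x$, so $h(q)\le x(\ln(1/a)+2)+a$. By the chain rule, the logarithm of the number of patterns is
\[
\sum_i\E h(q_i)\le\gamma^{-2}(\ln(1/a)+2)+aN.
\]
Take $a=1/(1+\gamma^2N)$.
\end{proof}

Fix a sequence of at most $N$ points and let $\cF$ be its family of $\gamma$-patterns of size at most $k$. Put $\gamma_1=(1-\eps)\gamma$ and $R=2k/(\eps\gamma)$. For $\cG\subseteq\cF$, write $\cG_i=\{T\in\cG:i\in T\}$. Call $\cG$ \emph{$0$-deep} if it is non-empty. Call it \emph{$(r+1)$-deep} if the set
\[
I_r(\cG)=\{i:\cG_i\text{ is $r$-deep}\}
\]
has at least $R$ elements. The next claim is the source of the constant $\kappa$.

\begin{claim}\label{clm:depth}
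If $r\ge1$ and $\cF$ is $r$-deep, then $r\le\kappa(\gamma_1)$.
\end{claim}

\begin{proof}
Start with $\cG^0=\cF$. For $j=1,\dots,r$, draw $i_j$ uniformly from $I_{r-j}(\cG^{j-1})$ and set $\cG^j=(\cG^{j-1})_{i_j}$. Then $\cG^j$ is $(r-j)$-deep, so each draw is from at least $R$ indices. Finally choose $T\in\cG^r$ and let $w=w_T$. All of $i_1,\dots,i_r$ belong to $T$, so $\ip{w,z_{i_j}}\le0$.

Let $\mu_j=\E[z_{i_j}\mid i_1,\dots,i_{j-1}]$ and $\nu_j=\E\mu_j$. Every value of $\mu_j$ is an average over at least $R$ indices, and any $T'\in\cF$ contains at most $k$ of them. Since margins are at least $-1$,
\begin{equation}\label{eq:average}
\ip{w_{T'},\mu_j}\ge\gamma-2k/R=\gamma_1\qquad\text{for every $T'\in\cF$ and every value of $\mu_j$.}
\end{equation}
Averaging over $\mu_j$ for fixed $T'$ shows that~\eqref{eq:average} also holds with $\nu_j$ in place of $\mu_j$. Let $\nu$ be a shortest vector among $\nu_1,\dots,\nu_r$, let $\alpha=\|\nu\|_2^2$, and let $\xi_j=\mu_j-z_{i_j}$. We have
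\[
\ip{w,\nu}\ge\gamma_1,\qquad\ip{w,\xi_j}\ge\gamma_1,\qquad
\E\|\xi_j\|_2^2=\E\|z_{i_j}\|_2^2-\E\|\mu_j\|_2^2\le1-\alpha.
\]
In particular $0<\alpha<1$. The $\xi_j$ are martingale differences and $\nu$ is deterministic. Hence $\nu,\xi_1,\dots,\xi_r$ are pairwise orthogonal for the inner product $\E\ip{\cdot,\cdot}$ on random vectors. Bessel's inequality and then Cauchy--Schwarz give
\[
1\ge\E\|w\|_2^2\ge\frac{\gamma_1^2}{\alpha}+\frac{r\gamma_1^2}{1-\alpha}\ge\gamma_1^2(1+\sqrt r)^2.
\]
Thus $r\le(1/\gamma_1-1)^2$, and $r$ is an integer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
If $k<1$, only the empty pattern is counted, so assume $k\ge1$. If $\gamma\le\eps/2$, then $1/\gamma_1\ge(1+\eps)/\gamma\ge1/\gamma+2$, and hence $\kappa(\gamma_1)\ge\gamma^{-2}$. The lemma then follows from Claim~\ref{clm:entropy}, because $1+\gamma^2N\le(N/k)(1+\gamma^2k)$.

Now let $\gamma>\eps/2$. Let $f(r)$ be the largest size of a subfamily of $\cF$ that is not $r$-deep, so $f(0)=0$. Suppose $\cG$ is not $(r+1)$-deep, that is, $|I_r(\cG)|<R$. The members of $\cG$ contained in $I_r(\cG)$ are patterns of the subsequence indexed by $I_r(\cG)$. By Claim~\ref{clm:entropy}, their number is at most $G=\exp(\gamma^{-2}(\ln(1+\gamma^2R)+3))$. Every other member lies in some $\cG_i$ that is not $r$-deep. Therefore $f(r+1)\le G+Nf(r)$, and Claim~\ref{clm:depth} gives
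\[
|\cF|\le f(\kappa(\gamma_1)+1)\le G\sum_{j=0}^{\kappa(\gamma_1)}N^j\le G\,(N/k)^{\kappa(\gamma_1)}(2k)^{\kappa(\gamma_1)}.
\]
Since $\gamma>\eps/2$, both $k$ and $\gamma^2R$ are at most $4\gamma^2k/\eps^2$. Together with $\kappa(\gamma_1)\le4\gamma^{-2}$, this proves the lemma.
\end{proof}

\section{Thinning and Ghost Samples}\label{sec:ghost}
This section proves Lemma~\ref{lem:tail}. The first step is a factorial ghost sample argument of the kind used in~\cite{HK}; see also the $\eps$-net theorem for partial concept classes of Bourneuf, Charbit and Thomass\'e~\cite{BCT}. The second step extends it to positive margin loss without weakening the exponent.

\paragraph{No Margin Violations.}
For $0\le m\le n$, let $U_m$ be the set of tuples $(z_1,\dots,z_m)$ on which some $w\in\Ball$ with $\LD(w)\ge p$ has all margins above $\gamma$. Let $\pi_m=P^m(U_m)$. Draw $m+k$ independent points from $P$. If the first $m$ lie in $U_m$ with witness $w$, then the last $k$ all lie in $A_w$ with probability at least $p^k$. So the last $k$ indices form a $\gamma$-pattern with probability at least $\pi_mp^k$. By symmetry, the same is true of every set of $k$ indices. Summing over these sets gives
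\begin{equation}\label{eq:ghost}
\binom{m+k}{k}p^k\pi_m\le\Pi_\gamma(m+k,k).
\end{equation}
Put $u=2+\gamma^2np$, $q=p(1-1/u)$ and $k_0=4npu$. The numbers $\binom{m+k}{k}q^k(1-q)^{m+1}$, for $k\ge0$, form a negative binomial distribution. Its mean is $(m+1)q/(1-q)\le2npu$, since $1-q\ge1/u$. By Markov's inequality, the terms with $k\le k_0$ sum to at least $1/2$. Summing~\eqref{eq:ghost} over these $k$ and using $q\le p$, we obtain
\[
\pi_m\le Z(1-q)^m,\qquad\text{where } Z=2(k_0+1)\,\Pi_\gamma(n+k_0,k_0).
\]
We have $(n+k_0)/k_0\le2/p$, $\gamma^2k_0\le4u^2$ and $k_0+1\le(1+\gamma^2k_0)^{1/\gamma^2}$. Lemma~\ref{lem:count} therefore gives
\begin{equation}\label{eq:Z}
Z\le p^{-\kappa((1-\eps)\gamma)}(u/\eps)^{C/\gamma^2}.
\end{equation}

\paragraph{Thinning.}
Let $\beta$ be the probability to be bounded in Lemma~\ref{lem:tail}. Keep each point of $\rS$ independently with probability $\theta=1-\tau/p$, and let $m$ be the number of points kept. Suppose $\rS$ admits a $w$ with $\LS^\gamma(w)\le\tau$ and $\LD(w)\ge p$. With probability at least $(\tau/p)^{\tau n}$, read as $1$ when $\tau=0$, all margin violations of this $w$ are discarded. The kept tuple then lies in $U_m$. On the other hand, given only the set of kept indices, the kept points are independent samples from $P$. Hence
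\[
\beta\,(\tau/p)^{\tau n}\le\E\pi_m\le Z\,\E(1-q)^m=Z(1-\theta q)^n\le Ze^{-n\theta p+np/u}\le Ze^{-n(p-\tau)+1/\gamma^2}.
\]
That is, $\beta\le Ze^{1/\gamma^2}e^{-nH(\tau,p)}$. With~\eqref{eq:Z}, this proves Lemma~\ref{lem:tail}.\qed

\section{Local Deviations}\label{sec:local}
This section proves Lemma~\ref{lem:local}. Following the idea of~\cite{LS}, we split a surrogate loss into a randomized part and a remainder with a small Lipschitz constant. For the randomized part we use the Gaussian PAC-Bayes argument of~\cite{LST,McA} in place of a grid.

Let $\Phi$ be the standard normal distribution function, and put
\[
s=2\rho^{-2}\ln(e/v),\qquad F(m)=\Phi(-m\sqrt s),\qquad a=F(\rho)\le\tfrac12e^{-s\rho^2/2}\le v/4.
\]
Let $\bar F$ be $F$ clipped to $[a,1-a]$, and let $f=(\bar F-a)/(1-2a)$ and $\psi=F-\bar F$. Then $\mathbf 1\{m\le-\rho\}\le f(m)\le\mathbf 1\{m<\rho\}$. Writing $Qg$ for the mean of $g$ under $Q$, the maximum in the lemma is at most
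\begin{equation}\label{eq:split}
|(Q-Q_n)f(m_w)|\le2|(Q-Q_n)F(m_w)|+2|(Q-Q_n)\psi(m_w)|.
\end{equation}

\paragraph{The Remainder.}
The function $\psi$ is continuous, vanishes on $[-\rho,\rho]$ and has derivative $F'$ elsewhere. So $|\psi|\le v$, and $\psi$ is $v\sqrt s$-Lipschitz. The functions $z\mapsto\ip{w,z}$ have Rademacher complexity at most $n^{-1/2}$. By symmetrization and contraction~\cite{LT}, for either sign,
\[
\E\sup_{w\in\Ball}\pm(Q-Q_n)\psi(m_w)\le2v\sqrt{s/n}.
\]
By McDiarmid's inequality, each supremum exceeds its mean by more than $v\sqrt{2t/n}$ with probability at most $e^{-t}$. As $V=s/2+t$, the last term of~\eqref{eq:split} is at most $Cv\sqrt{V/n}$ for all $w$, except with probability $2e^{-t}$.

\paragraph{The Randomized Part.}
For $u\in\R^d$, let $\ell_u(z,o)\in[0,1]$ be the probability that $\ip{u,z}+o+\zeta\le0$, where $\zeta\sim\mathcal N(0,(1-\|z\|_2^2)/s)$. The mean of $\ell_u$ over $u\sim\mathcal N(w,I/s)$ is $F(m_w)$. Let $\lambda=\min\{1/2,\sqrt{V/(vn)}\}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have for each $u$ and either sign that
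\[
\E\exp(Y_u)\le1,\qquad\text{where }Y_u=\pm\lambda n(Q-Q_n)\ell_u-\lambda^2nQ\ell_u.
\]
By Markov's inequality, $\E_{u\sim\mathcal N(0,I/s)}\exp(Y_u)\le e^t$ for both signs, except with probability $2e^{-t}$. The relative entropy of $\mathcal N(w,I/s)$ with respect to $\mathcal N(0,I/s)$ is $s\|w\|_2^2/2\le s/2$. The Donsker--Varadhan inequality then gives $\E_{u\sim\mathcal N(w,I/s)}Y_u\le s/2+t=V$ for all $w\in\Ball$. In other words,
\[
\Delta:=|(Q-Q_n)F(m_w)|\le\lambda\,QF(m_w)+\frac V{\lambda n}.
\]
Since $F(m)\le\mathbf 1\{m<\rho\}+a$, the assumption on $w$ implies $QF(m_w)\le2v+\Delta$. Using $\lambda\le1/2$,
\[
\Delta\le4\lambda v+\frac{2V}{\lambda n}\le C\left(\sqrt{\frac{vV}n}+\frac Vn\right).
\]
Inserting both estimates in~\eqref{eq:split} proves Lemma~\ref{lem:local}, which completes the proof of Theorem~\ref{thm:main}.\qed

\section{The Lower Bound}\label{sec:lower}
This section proves Theorem~\ref{thm:lower}. As in~\cite{GKL,KL}, the distribution has many light atoms, and the bad hypothesis misclassifies some that are rare in the sample. To reach $\kappa(\gamma)$, both the geometry and the tail estimate must be sharp. Write $\kappa=\kappa(\gamma)\ge1$, $r=p/\kappa$, $u=\lfloor1/r\rfloor$ and $\ell=\ln(1/p)$. Taking $c$ large makes $\ell$ as large as needed.

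\paragraph{The Distribution.}
Let $\gamma_*=1/(1+\sqrt\kappa)\ge\gamma$ and let $e_0,\dots,e_{u+1}$ be orthonormal. The support consists of the unit vectors
\[
z_i=\sqrt{\gamma_*}\,e_0+\sqrt{1-\gamma_*}\,e_i,\qquad i=1,\dots,u+1,
\]
all labeled $+1$. The first $u$ have mass $r$ each, and $z_{u+1}$ has the remaining mass. For $T\subseteq\{1,\dots,u\}$ with $|T|=\kappa$, and $\eta>0$, let
\[
w=\sqrt{\gamma_*}\,e_0-\frac{\gamma_*}{\sqrt{1-\gamma_*}}\sum_{i\in T}e_i+\eta\sum_{i\ge1,\ i\notin T}e_i.
\]
Since $\kappa\gamma_*^2=(1-\gamma_*)^2$, we have $\|w\|_2^2=1+\eta^2(u+1-\kappa)$. The inner product $\ip{w,z_i}$ is $0$ for $i\in T$ and $\gamma_*+\eta\sqrt{1-\gamma_*}$ otherwise. For small $\eta$, the unit vector $w/\|w\|_2$ therefore has margin strictly above $\gamma$ outside $T$, and its error is $\kappa r=p$. It remains to find $\kappa$ atoms among the first $u$ that each occur at most $j=\lfloor x\rfloor$ times in $\rS$, where $x=n\tau/\kappa$.

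\paragraph{Rare Atoms.}
Let $\lambda=nr>x$. By homogeneity, $H(x,\lambda)\le\ell-c\ln\ell$. Rounding $x$ down costs
\[
H(j,\lambda)-H(x,\lambda)=\int_j^x\ln(\lambda/y)\,dy.
\]
If $\lambda\le32\ell$, the integral is at most $\int_0^1\ln(32\ell/y)\,dy=1+\ln(32\ell)$. Otherwise~\eqref{eq:H} gives $\lambda-x\le\sqrt{2\lambda\ell}\le\lambda/4$, so $j\ge\lambda/2$ and the integral is at most $\ln2$. In both cases $H(j,\lambda)\le\ell-4\ln\ell$ for large $c$.

For $0\le a<r$, the inequality $\ln(1+y)\le y$ and~\eqref{eq:H} bound the binary relative entropy by
\[
\kl(a\|r)=a\ln\frac ar+(1-a)\ln\frac{1-a}{1-r}\le H(a,r)+\frac{(r-a)^2}{1-r}\le(1+4p)H(a,r).
\]
As $4p\ell\le1$, we get $J:=n\kl(j/n\,\|\,r)\le\ell-4\ln\ell+1$. Zubkov and Serov~\cite{ZS} proved that for integers $0\le j<nr$,
\[
\Pr[\mathrm{Bin}(n,r)\le j]\ge\Phi\Big(-\sqrt{2n\kl(j/n\,\|\,r)}\Big).
\]
Since $\Phi(-y)\ge e^{-y^2/2}/(\sqrt{2\pi}(1+y))$ for $y\ge0$, this probability is at least $e^{-J}/(C\sqrt\ell)\ge p\ell^3$.

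Let $X$ count the atoms among the first $u$ that occur at most $j$ times. Then $\E X\ge up\ell^3\ge\kappa\ell^3/2$. The count of one atom is stochastically decreasing in the count of another, so the indicators summed in $X$ have non-positive covariances. Hence $\mathrm{Var}(X)\le\E X$, and Chebyshev's inequality gives $\Pr[X<\kappa]\le4/\E X\le1/4$. This proves Theorem~\ref{thm:lower}.\qed

\section{Halfspaces with a Bias}\label{sec:bias}
A bias is usually absorbed into an extra coordinate, but that changes the constants. We therefore treat it directly.

\begin{theorem}\label{thm:bias}
For classifiers $\sign(\ip{w,x}+b)$ with $b\in\R$ and margins $y(\ip{w,x}+b)$, Theorems~\ref{thm:main} and~\ref{thm:lower} hold with $\kappa(\gamma)$ replaced by $\lfloor\gamma^{-2}\rfloor$. The upper bound is uniform in $b$, and the lower bound holds for all $0<\gamma\le1$.
\end{theorem}

\begin{proof}
First suppose that each data point is a pair $(z,o)$ with $|o|\le4$, and that the margin of $w$ is $\ip{w,z}+o$. Claim~\ref{clm:entropy} is unaffected, because the offset cancels between the two conditional means. In Claim~\ref{clm:depth}, margins are now at least $-5$, so we take $R=6k/(\eps\gamma)$. The average margin on each candidate set is again at least $\gamma_1$, and the margin of the chosen point is at most $0$. The chosen offset has the same expectation as the average offset, so $\E\ip{w,\xi_j}\ge\gamma_1$. As $\E\|\xi_j\|_2^2\le1$, Bessel's inequality for $\xi_1,\dots,\xi_r$ gives $r\le\lfloor\gamma_1^{-2}\rfloor$. Lemma~\ref{lem:count} follows as before with this coefficient. The rest of the proof uses the form of the margins only through Lemmas~\ref{lem:count} and~\ref{lem:local}, and the latter already allows offsets. Of $\kappa$ it uses only monotonicity and $\kappa(\gamma)\le\gamma^{-2}$. So Theorem~\ref{thm:main} holds for such pairs, with $\lfloor\gamma^{-2}\rfloor$ in place of $\kappa(\gamma)$.

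Apply this with $o=yb'-\eta$ and failure probability $\delta\eta^2/7$, for each $\eta\in\{1/2,1/4,\dots\}$ and each of the at most $7/\eta$ values $b'\in\eta\mathbb Z\cap[-3,3]$. The total failure probability is at most $\delta$. Now let $w,b,\gamma,\eps$ be given. Clipping $b$ to $[-3,3]$ changes neither loss. Choose $\eta\in(\eps\gamma/8,\eps\gamma/4]$ and $b'$ within $\eta$ of $b$. A true margin $m$ is then replaced by one in $[m-2\eta,m]$. Thus the new error is at least the true error, and the new margin loss at $(1-\eps/2)\gamma$ is at most the true margin loss at $\gamma$. Use the bound with margin $(1-\eps/2)\gamma$ and slack $\eps/2$. The term $\ln(1/\delta)$ has grown by at most $C\ln(1/(\eps\gamma))$, which is absorbed by the last term of Theorem~\ref{thm:main}. Monotonicity of both sides gives the upper bound.

For the lower bound, let $\kappa=\lfloor\gamma^{-2}\rfloor$ and replace the atoms of Section~\ref{sec:lower} by $e_1,\dots,e_{u+1}$. Take $b=\kappa^{-1/2}\ge\gamma$ and $w=-b\sum_{i\in T}e_i+\eta\sum_{i\ge1,\,i\notin T}e_i$. The margins are $0$ on $T$ and $b+\eta$ elsewhere, and $\|w\|_2^2=1+\eta^2(u+1-\kappa)$. For small $\eta$, the latter margins still exceed $\gamma$ after dividing $(w,b)$ by $\|w\|_2$. The argument for rare atoms is unchanged.
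\end{proof}

\appendix
\section{Auxiliary Results}\label{sec:aux}

\begin{proof}[Proof of Claim~\ref{clm:H}]
The first statement follows from $H(a,b)=\int_a^b\ln(b/y)\,dy=\int_a^b(1-a/y)\,dy$ for $a<b$. With $y=(b-a)/b$, we have
\[
H(a,b)=b\sum_{j\ge2}\frac{y^j}{j(j-1)}.
\]
This gives~\eqref{eq:H}, since $\sum_{j\ge3}1/(j(j-1))=1/2$. The last statement is clear for $a=0$. For $a>0$, put $y=\sqrt{2x/a}$ and $b'=a+\sqrt{2ax}+x=a(1+y+y^2/2)\le ae^y$. Then $H(a,b')\ge ay+x-ay=x$, and $H(a,\cdot)$ is strictly increasing on $[a,\infty)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
For $c\ge2$ we have $\Lambda\ge\gamma^{-2}$, so there is nothing to prove if $\LD(w)\le\max\{L,1/(\gamma^2n)\}$. Otherwise $\ln(1/\LD(w))\le\ell$. Apply Theorem~\ref{thm:main} with $\eps=1/(2+\ell)$. Since
\[
\kappa((1-\eps)\gamma)\le\left(\frac{1+2\eps}\gamma-1\right)^2\le\left(\frac1\gamma-1\right)^2+\frac{6\eps}{\gamma^2}
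\]
and $\eps\ell\le1$, we get $nH(L,\LD(w))\le\Lambda$ for large $c$. The last part of Claim~\ref{clm:H} concludes.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Write $\kappa=\kappa(\gamma)$. For $\gamma\le1/2$ we have $\gamma^{-2}/8\le\kappa\le\gamma^{-2}$. The solution $p^*$ exists and is unique by continuity and monotonicity. It tends to $0$, because $\gamma^2nH(\tau,p^*)\le\ln(1/p^*)$ and $\tau\to0$. Fix $0<\alpha<1$ and let $p_\pm=\tau+(1\pm\alpha)(p^*-\tau)$. Then $\ln(1/p_\pm)=(1+o(1))\ln(1/p^*)$. Convexity of $H(\tau,\cdot)$ and $H(\tau,\tau)=0$ give
\[
nH(\tau,p_-)\le(1-\alpha)\kappa\ln(1/p^*),\qquad nH(\tau,p_+)\ge(1+\alpha)\kappa\ln(1/p^*).
\]
By the first inequality, Theorem~\ref{thm:lower} eventually applies to $p_-$, so $\cE(n,\gamma,\tau)\ge p_-$.

Next, fix $\eps$ so small that eventually $\kappa((1-\eps)\gamma)\le(1+\alpha/2)\kappa$. For fixed $\gamma$, this is possible because the floor function is right-continuous. For $\gamma\to0$, it is possible because $\kappa((1-\eps)\gamma)/\kappa\to(1-\eps)^{-2}$. Use Theorem~\ref{thm:main} with $\delta=1/4$. If $\LS^\gamma(w)\le\tau$ and $\LD(w)\ge p_+$, its left side is at least $(1+\alpha)\kappa\ln(1/p^*)$, while its right side is at most $(1+\alpha/2+o(1))\kappa\ln(1/p^*)$. Hence eventually $\cE(n,\gamma,\tau)\le p_+$. As $\alpha$ was arbitrary, the first assertion follows.

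For $\tau=0$, the equation reads $np^*=\kappa\ln(1/p^*)$. So $p^*=(1+o(1))(\kappa/n)\ln(n/\kappa)$, and $\ln(n/\kappa)=\ln(\gamma^2n)+O(1)$. If $\gamma^2n\tau/\ln(1/\tau)\to\infty$, then $H(\tau,p^*)\le\kappa\ln(1/\tau)/n=o(\tau)$. Claim~\ref{clm:H} gives $p^*/\tau\to1$ and then $H(\tau,p^*)=(1+o(1))(p^*-\tau)^2/(2\tau)$. This yields the second formula.

Finally, let $\gamma>1/2$ and $\eps=(\gamma-1/2)/2$, so that $\kappa((1-\eps)\gamma)=0$. By Lemma~\ref{lem:tail}, a $w$ with $\LS^\gamma(w)=0$ and $\LD(w)\ge p$ exists with probability at most $((2+np)/\eps)^{C}e^{-np}$. This is below $1/2$ once $np$ exceeds a large constant times $\ln(1/\eps)$.
\end{proof}

\end{document}
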